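\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}

\title{Uncertainty propagation through trained multi-layer perceptrons: Almost-linear cost and a rate beyond Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\maketitle

\begin{abstract}
We show that the output variance of any multi-layer perceptron with $m$ independent Gaussian inputs and one hidden layer of $p$ ReLU units can be computed to relative error $\eps$, up to an exponentially small additive term, in time almost linear in $p(m+\eps^{-2})$. For wide networks this improves to $p(m+\eps^{-3/2})$. In comparison, the known exact expressions involve all $p^2$ pairs of units, and every sampling-based method needs of order $\eps^{-2}$ evaluations of a wide network even when its output is well behaved. At high precision, quadratic cost is unavoidable under the Strong Exponential Time Hypothesis.
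\end{abstract}

\section{Introduction}\label{sec:intro}

When a trained regression model is applied to measured data, its prediction inherits an uncertainty from the measurement. The usual summary of this uncertainty is the standard deviation of the output, reported to a few significant figures. The computational task is therefore to find the output variance to a prescribed \emph{relative} error.

For a multi-layer perceptron (MLP) with one hidden layer of $p$ ReLU units and Gaussian input, two approaches are available. The analytical approach of Thompson and McCrory~\cite{TM} is exact, but it needs a bivariate Gaussian integral for each pair of units. Monte Carlo sampling~\cite{JCGM} has a cost per sample that is linear in $p$, but the number of samples needed for relative error $\eps$ scales as $\eps^{-2}$ and grows with the kurtosis of the output. The kurtosis can be enormous, because a unit may be active only rarely and different units may cancel outside a small region. The comparison of the computational complexity of the two approaches is posed as an open question in~\cite{TM}.

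In this paper we give a third method, which improves on both over a wide range of accuracies. It is randomised, but it works on the weights and never evaluates the network. Its cost is almost linear in the number of weights, and its relative error guarantee holds for every network, with no assumption on kurtosis, conditioning or separation of the units. For wide networks its cost grows essentially as $\eps^{-3/2}$ in any input dimension, and essentially as $\eps^{-1}$ when the input dimension is small. We also show that no sampling-based method can improve on $\eps^{-2}$ for such networks, and that at very high precision the quadratic cost of~\cite{TM} is optimal under a standard complexity hypothesis.

\subsection{Paper structure}

Section~\ref{related} discusses earlier work, and Section~\ref{architecture} specifies the network and the model of computation. The main result and its two ingredients are stated in Section~\ref{results}. Section~\ref{comparison} contains the lower bounds, and Section~\ref{conclusions} concludes. The proofs are in the Appendix.

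\section{Related work}\label{related}

Our starting point is~\cite{TM}, where the covariance of two ReLU units is given in closed form. The moments of a single unit appear in~\cite{FH}, a series for the covariance in~\cite{WNM}, and closed forms for further activation functions in~\cite{KL}. These covariance formulae all treat the units pair by pair. Wu et al.~\cite{Wu} estimate the mean of a deep MLP faster than Monte Carlo by a factor of the width. Their theorems concern random weights and polynomial activations, and their cost remains proportional to $\eps^{-2}$.

The closest algorithms are sketches for kernels. TensorSketch~\cite{PP,ANW} and its recursive version~\cite{Ahle} estimate the norm of a sum of rank-one tensors at a cost proportional to $\eps^{-2}$ per term. Phillips and Tai~\cite{PT} obtain an almost relative error for the Gaussian kernel on a bounded domain. Zandieh et al.~\cite{Zan} sketch the kernels of bias-free ReLU units by polynomial approximation, with a degree that is polynomial in the inverse of the additive error. That is not enough here, since cancellation can leave the variance concentrated in exponentially high degrees. We know of no earlier algorithm for general ReLU networks that has subquadratic cost and a relative error guarantee, even for constant $\eps$.

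Several ideas in the proofs are borrowed. Treating a dominant subspace exactly and sketching the remainder is the principle of the Hutch++ trace estimator~\cite{Hutch}. Sweeping through a tensor while sketching the factors still to come is used in randomised tensor-train rounding~\cite{AlDaas}. We also use ball growing~\cite{Awerbuch} and locality-sensitive hashing~\cite{Datar}. Our high-precision lower bound adapts the reductions for kernel sums in~\cite{BIS,AG}.

\section{Neural network architecture}\label{architecture}

As in~\cite{TM}, the output is $Y=\beta^T(A^TV+c)_++d$, where $V\in\RR^m$ is Gaussian with mean $\lambda$ and covariance $\Lambda$. Substituting $V=\lambda+\Lambda^{1/2}Z$ gives
\begin{equation}\label{network}
Y=d+\sum_{i=1}^p\beta_i\,(w_i^TZ+\mu_i)_+,\qquad Z\sim\mathcal N(0,I_m),
\end{equation}
and we take the network to be given in this form. The substitution takes $O(pm)$ operations for independent inputs. For correlated inputs it takes a factorisation of $\Lambda$ and one matrix product, whose cost must be added to our bounds.

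Let $0<\eps\le1/2$ and let $L\ge\log_2(pm/\eps)$ be an integer. The parameters in (\ref{network}) are multiples of $2^{-L}$ of magnitude at most $2^L$, and are otherwise arbitrary. We call $\widehat v$ an \emph{$\eps$-estimate} of $v\ge0$ if
\begin{equation}\label{estimate}
|\widehat v-v|\le\eps v+2^{-L}.
\end{equation}
Time is counted in bit operations. All our running times are polynomial in $L$, which may be increased at will, so the last term of (\ref{estimate}) acts as an underflow threshold. We write $\omega<2.372$ for the exponent of matrix multiplication~\cite{ADVXXZ}.

\section{Fast uncertainty propagation results}\label{results}

The mean of $Y$ is a sum of $p$ univariate expressions~\cite{FH,TM}, so the difficulty lies in the variance. Our main result is the following.

\begin{theorem}\label{main}
Fix $\delta,\eta>0$. There is a randomised algorithm which, for every network (\ref{network}), returns an $\eps$-estimate of $\Var Y$ with probability at least $0.9$ in time
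$$p^{1+\delta}\,E\,L^{O(1)},$$
where $E$ can be taken to be any of the following:
\begin{enumerate}[(a)]
\item $E=m+\eps^{-2}$;
\item $E=\eps^{-\eta}\left(m+\min\{\sqrt m\,\eps^{-1},\,\eps^{-3/2}\}\right)$, provided that $p\ge\eps^{-\kappa}$, where $\kappa$ depends only on $\eta$;
\item $E=m+(\sqrt m/\eps)^{\omega-1+\eta}$.
\end{enumerate}
The implied constants depend only on $\delta$ and $\eta$.
\end{theorem}

The proof starts from the Hermite expansion. Discard the units with $w_i=0$, and put
$$a_i=w_i/\|w_i\|,\qquad b_i=-\mu_i/\|w_i\|,\qquad\gamma_i=\beta_i\|w_i\|.$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $h_k$ be the orthonormal Hermite polynomials for $\phi$, and write
$$u_k=\phi h_k,\qquad\nu_k=[(k+1)(k+2)]^{-1/2}.$$
Integration by parts shows that the coefficient of $h_1(z)$ in $(z-b)_+$ is $\Phi(-b)$, and that the coefficient of $h_{k+2}(z)$ is $\nu_ku_k(b)$. For unit vectors $a,a'$, the expectation of $h_k(a^TZ)h_l(a'^TZ)$ is $(a^Ta')^k$ if $k=l$ and zero otherwise. Hence
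\begin{equation}\label{hermite}
\Var Y=\Big\|\sum_i\gamma_i\Phi(-b_i)a_i\Big\|^2+\sum_{k\ge0}\nu_k^2\,\Big\|\sum_i\gamma_iu_k(b_i)\,a_i^{\otimes(k+2)}\Big\|^2.
\end{equation}
This is the series of~\cite{WNM} in tensor notation. Degrees as large as $2^{\Omega(L)}$ can matter in it. The first ingredient replaces the whole series by a single tensor of low order with almost linearly many terms.

\begin{theorem}\label{representation}
Fix $\delta>0$. In time $p^{1+\delta}mL^{O(1)}$ one can compute the factors of a tensor
\begin{equation}\label{tensor}
T=\sum_{i=1}^nx_i^0\otimes x_i^1\otimes\cdots\otimes x_i^q,\qquad p\le n\le pL^{O(1)},\quad q\le L^{O(1)},
\end{equation}
such that $\big|\|T\|^2-\Var Y\big|\le2^{-L}$ with probability at least $0.99$. Here $x_i^1,\ldots,x_i^q\in\CC^m$, each $x_i^0$ is a complex vector with $L^{O(1)}$ nonzero entries, and all entries and indices have $L^{O(1)}$ bits.
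\end{theorem}

The second ingredient estimates the norm of such a tensor.

\begin{theorem}\label{norm}
Fix $\eta>0$. For any tensor of the form (\ref{tensor}), an $\eps$-estimate of $\|T\|^2$ can be computed with probability at least $0.95$ in time $nEL^{O(1)}$, with $E$ as in any of the cases of Theorem~\ref{main}.
\end{theorem}

Case (a) of Theorem~\ref{norm} is essentially due to~\cite{Ahle}, while cases (b) and (c) are new. Theorems~\ref{representation} and~\ref{norm} are proved in Appendices~\ref{appA} and~\ref{appB}. Applying them in turn, with $L+2$ in place of $L$, proves Theorem~\ref{main}.

Relative accuracy is especially useful for differences of networks, where cancellation is the rule. For example, Theorem~\ref{main} estimates the variance of the discrepancy between a network and a pruned or quantised copy of it. It also applies to sensitivity analysis. If $Z'$ is obtained from $Z$ by resampling a set of inputs, then the total effect variance of that set is $\frac12\Var[Y(Z)-Y(Z')]$, and $Y(Z)-Y(Z')$ is a network with $2p$ units. Finally, any fixed continuous activation with finitely many linear pieces is covered, since it is a constant plus a combination of ReLUs.

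\section{Comparison with the analytical and sampling-based approaches}\label{comparison}

By a \emph{sampling-based method} we mean any randomised algorithm that accesses the network only by evaluating it, at points which may be chosen adaptively. This includes quasi-Monte Carlo, importance sampling and sigma-point rules. A standard argument gives the following limits.

\begin{theorem}\label{sampling}
Let $\eps$ be sufficiently small and $p\ge3$. A sampling-based method that returns an $\eps$-estimate of $\Var Y$ with probability at least $0.9$ needs $2^{\Omega(L)}$ evaluations in the worst case. If $p\ge\eps^{-2}$, it needs $\Omega(\eps^{-2})$ evaluations even when restricted to networks with $0\le Y\le1$ and $\Var Y\ge1/100$.
\end{theorem}

The next result shows that the dependence on $1/\eps$ in Theorem~\ref{main} cannot be made subpolynomial. We use the Strong Exponential Time Hypothesis (SETH) for randomised algorithms.

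\begin{theorem}\label{seth}
Assume SETH. For every $\delta>0$ there is a constant $C$ such that no algorithm returns a $p^{-C}$-estimate of $\Var Y$ with probability at least $0.9$ in time $O(p^{2-\delta})$, even for networks without biases and with $m,L=O(\log p)$.
\end{theorem}

Both results are proved in Appendix~\ref{appC}. Table~\ref{costs} summarises the comparison. For sampling we charge only for reading the weights once and for $p$ operations per evaluation, so the bound also applies when forward passes are batched.

\begin{table}[h!]
\centering
\begin{tabular}{|l|l|l|}
\hline
Method & Cost & Scope\\
\hline
Exact expressions~\cite{TM} & $p^2$ pairs & all networks\\
Any sampling-based method & at least $p(m+\eps^{-2})$ & bounded kurtosis, $p\ge\eps^{-2}$\\
Any sampling-based method & exponential in $L$ & all networks\\
Theorem~\ref{main}(a) & $p(m+\eps^{-2})$ & all networks\\
Theorem~\ref{main}(b) & $p(m+\min\{\sqrt m\,\eps^{-1},\eps^{-3/2}\})$ & all networks with $p\ge\eps^{-\kappa}$\\
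Theorem~\ref{main}(c) & $p(m+(\sqrt m/\eps)^{1.372})$ & all networks\\
\hline
\end{tabular}
\caption{Worst-case cost of an $\eps$-estimate of the variance, omitting the factors $p^\delta\eps^{-\eta}L^{O(1)}$.}
\label{costs}
\end{table}

\section{Conclusions}\label{conclusions}

For single-hidden-layer ReLU networks, we have shown that access to the weights allows the variance to be computed in almost linear time, without the dependence on kurtosis from which sampling suffers, and with a better exponent in the accuracy than sampling can attain. Under SETH, the pairwise analytical approach becomes essentially optimal at sufficiently high polynomial precision.

The results are asymptotic. The powers of $L$ are large, cases (b) and (c) rely on fast matrix multiplication, and we have not implemented the algorithm. The best possible exponent of $1/\eps$ remains open.

A relative error guarantee for all networks cannot be expected with a second hidden layer. Deciding whether a bias-free network (\ref{network}) takes a positive value is NP-hard~\cite{FGS}, and this is the same as deciding whether $\Var(Y_+)>0$.

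\appendix

\section{Proof of Theorem~\ref{representation}}\label{appA}

We first split (\ref{hermite}) into dyadic ranges of the degree. Within each range we split the sum into groups of nearly parallel units, by an operation that preserves the total squared norm and so respects all cancellations. Each group is then a tensor of low order.

Put $K=C_0L$, where $C_0$ is a large integer constant chosen last. Implied constants may depend on $\delta$ but not on $C_0$. Call a quantity \emph{negligible} if it is at most $2^{-K+O(L)}K^{O(1)}$. A sum of $2^{O(L)}K^{O(1)}$ negligible quantities is negligible. The vectors whose norms we compare have norm at most $2^{O(L)}K^{O(1)}$, so a negligible change in one of them changes its squared norm negligibly. We write $\langle x,y\rangle=\sum_jx_j\bar y_j$.

A sum of squared norms of tensors like (\ref{tensor}) is the squared norm of a single such tensor: give their first factors disjoint index sets, and pad with copies of a unit vector to equalise the orders. We may therefore treat the pieces separately.

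\subsection{Separating the degrees}

Let $\vartheta(x)$ be $0$ for $x\le0$, $\pi/2$ for $x\ge1$, and $\frac\pi2e^{-1/x}/(e^{-1/x}+e^{-1/(1-x)})$ in between. This function is of Gevrey class $2$, meaning that its $j$th derivative is at most $C^{j+1}(j!)^2$. The class is closed under products and under composition with analytic functions, and its compactly supported members have Fourier transform $O(e^{-c\sqrt{|\xi|}})$. Truncating a Fourier series therefore gives the following fact.

\begin{quote}
(F) Let $f$ be such a function, supported in an interval of length $\Pi\ge1$. Its $\Pi$-periodic extension is within $2^{-K}$ of a trigonometric polynomial with $O(\Pi K^2)$ terms, frequencies $O(K^2)$ and coefficients of absolute sum $O(1)$.
\end{quote}
The coefficients can be computed to the required accuracy by a discrete Fourier transform of size $\Pi K^{O(1)}$.

Cram\'er's inequality~\cite[22.14.17]{AS} gives $|u_k(b)|\le e^{-b^2/4}$. Also $\sum_{k\ge l}\nu_k^2=1/(l+1)$ and $\sum_i|\gamma_i|\le2^{O(L)}$. In the infinite sum in (\ref{hermite}), the units with $b_i^2>4K$ and the degrees $k>2^K$ thus contribute negligibly. We drop those units from that sum.

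Let $\chi(x)=\sin\vartheta(x-1)\cos\vartheta(x/2-1)$, which is supported in $[1,4]$. Let $N$ run over the powers of two in $[N_0,2^K]$, where $N_0=K^{O(1)}$ is a power of two chosen in Section~\ref{local}. Then $\sum_N\chi(k/N)^2$ is at most $1$, with equality for $2N_0\le k\le2^K$. The first term of (\ref{hermite}) already has the required form. So do the terms with $k<2N_0$, taken with the leftover weights $1-\sum_N\chi(k/N)^2$. It remains to treat $\sum_N\|v_N\|^2$, where
\begin{equation}\label{atom}
v_N=\sum_i\gamma_i\,\psi(i,a_i),\qquad\psi(i,a)=a_i^{\otimes2}\otimes\bigoplus_{k\ge0}\nu_k\chi(k/N)u_k(b_i)\,a^{\otimes k}.
\end{equation}
There are at most $K$ values of $N$, and we fix one of them.

\subsection{Separating the directions}

For a unit vector $a\in\CC^m$, we call $\psi(i,a)$ an \emph{atom} with \emph{anchor} $a_i$ and \emph{direction} $a$. Its norm is at most $1$. Define
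$$\dist(a,a')=\sqrt{N(1-|\langle a,a'\rangle|^2)}=\sqrt{N/2}\;\|aa^*-a'a'^*\|_F,$$
which satisfies the triangle inequality. Given a real unit vector $c$, we write $a=\alpha c+a^\perp$ with $\alpha=c^Ta$.

\begin{lemma}\label{cut}
Let $c$ be a real unit vector and let $R\ge2K$. There are linear operators $\mathsf{In}$ and $\mathsf{Out}$ such that
\begin{equation}\label{pyth}
\|v\|^2=\|\mathsf{In}\,v\|^2+\|\mathsf{Out}\,v\|^2\quad\text{for all }v,
\end{equation}
and which act as follows on an atom $\psi$ with direction $a$, up to errors of norm $O(2^{-K})$.
\begin{enumerate}[(i)]
\item If $\dist(a,c)\le R-2K$ (an \emph{inner} atom), then $\mathsf{In}\,\psi=\psi$ and $\mathsf{Out}\,\psi=0$.
\item If $\dist(a,c)>R+2K$ (an \emph{outer} atom), then $\mathsf{In}\,\psi=0$ and $\mathsf{Out}\,\psi=\psi$.
\item Otherwise (a \emph{shell} atom), each of $\mathsf{In}\,\psi$ and $\mathsf{Out}\,\psi$ is an explicit combination of at most $J=O(K^2)$ atoms with the same anchor. The coefficients have absolute sum $O(1)$, and the directions are
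\begin{equation}\label{child}
a'=e^{-\ii\theta R^2/N}(\alpha c+e^{\ii\theta}a^\perp),\qquad\theta\in\RR,\quad|\theta|=O(K/R).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the self-adjoint operator which acts on $(\CC^m)^{\otimes k}$ as the sum, over the $k$ factors, of $I-cc^T-(R^2/N)I$. It does not act on the factor $a_i^{\otimes2}$. Put
$$\mathsf{In}=\cos\vartheta\Big(\frac H{KR}\Big),\qquad\mathsf{Out}=\sin\vartheta\Big(\frac H{KR}\Big),$$
so that (\ref{pyth}) holds.

Let $\Delta=\dist(a,c)$ and $N\le k\le4N$. The spectral measure of $H$ for the vector $a^{\otimes k}$ is the law of $\mathrm{Bin}(k,\Delta^2/N)-kR^2/N$. By Bernstein's inequality, this variable is within $O(\Delta\sqrt K+K)$ of its mean except with probability $2^{-2K}$. For large $K$ this deviation is at most $K(\Delta+R)/2$. Hence, apart from spectral mass $2^{-2K}$, the value of $H/(KR)$ lies between the two numbers
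$$\frac{\Delta+R}{KR}\left[\frac kN(\Delta-R)\pm\frac K2\right].$$
They are both negative in case (i) and both greater than $1$ in case (ii), which proves these cases.

In case (iii) they lie in $[-26,26]$. Apply (F) to $\cos\vartheta$ and $\sin\vartheta$, each multiplied by a fixed compactly supported Gevrey function equal to $1$ on that interval. The resulting trigonometric polynomials are bounded on $\RR$. So, on $\psi$, both operators may be replaced by combinations of $O(K^2)$ operators $e^{\ii\theta H}$ with $|\theta|=O(K/R)$. Finally, $e^{\ii\theta H}a^{\otimes k}=a'^{\otimes k}$ for every $k$, with $a'$ as in (\ref{child}).
\end{proof}

\begin{lemma}\label{groups}
Except with negligible probability, in time $p^{1+\delta}mK^{O(1)}$ one can compute linear combinations $g_1,g_2,\ldots$ of atoms such that $\|v_N\|^2-\sum_l\|g_l\|^2$ is negligible. They contain $O(p)$ atoms in total, with coefficients at most $2^{O(L)}$. Each $g_l$ comes with a real unit vector $c$ such that all its directions satisfy
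\begin{equation}\label{close}
\min\{|c^Ta-1|,\,|c^Ta+1|\}\le P/N,
\end{equation}
where $P=K^{O(1)}$ does not depend on $N_0$.
\end{lemma}

\begin{proof}
We maintain a \emph{live} combination $v$ of atoms, initially $v_N$. A \emph{cut} chooses $c$ and $R$, outputs $\mathsf{In}\,v$ as the next $g_l$, and replaces $v$ by $\mathsf{Out}\,v$, both being expanded by Lemma~\ref{cut}. We stop when no live atoms remain.

\emph{Counting atoms.} Give each original atom weight $1$, and give each atom produced from a shell atom twice the weight of its parent. We will choose every cut so that the total weights of the inner and shell atoms satisfy
\begin{equation}\label{thin}
W_{\rm inner}\ge1,\qquad W_{\rm shell}\le W_{\rm inner}/(4J).
\end{equation}
A cut then lowers the live weight by at least $W_{\rm inner}/2$. Consequently the live weight never exceeds $p$, and the values of $W_{\rm inner}$ over all cuts sum to at most $2p$. There are thus at most $2p$ cuts, and $O(p)$ atoms are output. Every atom is at most $L+1$ generations from an original one, so its coefficient is at most $2^{O(L)}$. By (\ref{pyth}), the accumulated error is negligible.

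For a shell atom, (\ref{child}) gives $\dist(a',a)\le|\theta|\dist(a,c)=O(K)$. Every direction is therefore within distance $O(K^2)$ of its anchor.

\emph{Finding nearby atoms.} For real unit vectors, $\min_\pm\sqrt N\|a\pm a'\|$ lies between $\dist(a,a')$ and $\sqrt2\dist(a,a')$. Given a radius $\rho$, let $d=4K$ and $w=4d\rho$. Assign to $x\in\RR^m$ the key
$$\big(\lfloor(\xi_l^Tx+s_l)/w\rfloor\big)_{l\le d},$$
where the $\xi_l$ are random sign vectors and the $s_l$ are uniform on $[0,w]$, all independent. Two points within Euclidean distance $\sqrt2\rho$ share a key with probability at least $1/2$. By the Paley--Zygmund inequality, two points at distance at least $2w$ share a key with probability at most $(13/16)^d\le2^{-K}$.

Use $K$ independent tables. File each live atom under the keys of $\sqrt Na_i$ and $-\sqrt Na_i$, where $a_i$ is its anchor, and maintain the size of each bucket. Except with negligible probability, for every anchor $c$ the buckets of $\sqrt Nc$ contain all live atoms with anchor within distance $\rho$ of $c$, and only atoms with anchor within distance $8d\rho$. This event concerns only the original anchors, so later adaptive choices do not affect it. Build these tables for
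$$\rho_j=C_1K^4(8d)^j,\qquad0\le j\le2\lceil1/\delta\rceil,$$
where $C_1$ is a large constant.

\emph{Choosing a cut.} Let $c$ be the anchor of any live atom, and let $n_j$ be the total size of its buckets for radius $\rho_j$. Since $1\le n_j\le2Kp$, there is an odd $j<2\lceil1/\delta\rceil$ with
$$n_{j+1}\le(2Kp)^\delta n_{j-1}.$$
We take $R\in[2\rho_j,3\rho_j]$. For any such $R$, all atoms counted by $n_{j-1}$ have anchors within $\rho_j$ of $c$ and so are inner. Thus $W_{\rm inner}\ge n_{j-1}/(2K)$ and $W_{\rm inner}\ge1$. Moreover, every inner or shell atom has its anchor within $\rho_{j+1}$ of $c$, so it is among those counted by $n_{j+1}$. Compute $\dist(a,c)$ for these atoms only.

Now try $R=2\rho_j,\,2\rho_j+4K,\,2\rho_j+8K,\ldots$ in turn. Whenever (\ref{thin}) fails, the next value of $R$ multiplies $W_{\rm inner}$ by more than $1+1/(4J)$. This happens at most $O(JL)$ times, so (\ref{thin}) holds for some $R\le3\rho_j$ if $C_1$ is large. Outer atoms are left untouched, so the cut takes time
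$$n_{j+1}mK^{O(1)}\le W_{\rm inner}\,p^\delta mK^{O(1)}.$$
Summing over the cuts gives the stated running time.

\emph{Proof of (\ref{close}).} All radii are at most $K^{O(1)}$. The direction and the anchor of an inner or shell atom are both within distance $3R$ of $c$. For a shell atom with anchor $a_i$, (\ref{child}) therefore gives
$$|a_i^T(a'-a)|\le|\theta|\left(R^2/N+\|a_i^\perp\|\,\|a^\perp\|\right)\le K^{O(1)}/N.$$
Summing over generations, every atom satisfies $|a_i^Ta-1|\le K^{O(1)}/N$, and hence $\|a-a_i\|^2\le K^{O(1)}/N$. For an atom output by the cut at $c$, we can choose a sign so that $\pm c=a_i+e$ with $\|e\|^2\le K^{O(1)}/N$. Then
$$\pm c^Ta=a_i^Ta-\tfrac12\|e\|^2+e^T(a-a_i),$$
which proves (\ref{close}).
\end{proof}

\subsection{Representing one group}\label{local}

\begin{lemma}\label{onegroup}
Let $g_l$ be as in Lemma~\ref{groups}, with $n'$ atoms, and let $N_0=K^{O(1)}$ be sufficiently large. Up to a negligible error, $\|g_l\|^2$ is the squared norm of a tensor like (\ref{tensor}) with $n'K^{O(1)}$ terms, computable in time $n'mK^{O(1)}$.
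\end{lemma}

\begin{proof}
Write $b$ for the bias $b_i$ of an atom. Since $u_k(-b)(-a)^{\otimes k}=u_k(b)a^{\otimes k}$, we may assume that $|c^Ta-1|\le P/N$ for every atom.

\emph{Removing the window.} The function $e^x\chi(x)N[(Nx+1)(Nx+2)]^{-1/2}$ is of Gevrey class $2$, uniformly in $N$. Apply (F) to it with period $2K$. This writes the sequence $\nu_k\chi(k/N)$, $k\ge0$, up to an $\ell^2$ error $O(2^{-K})$, as a combination of $O(K^3)$ sequences $z^k$. Here $z=e^{(-1+\ii\xi)/N}$ with $\xi$ real and $|\xi|=O(K^2)$, and the coefficients have absolute sum $O(1/N)$. Absorbing $z$ into $a$, each atom becomes a combination of vectors
\begin{equation}\label{damped}
a_i^{\otimes2}\otimes\bigoplus_{k\ge0}u_k(b)\,a^{\otimes k},\qquad\|a\|=e^{-1/N},\quad|1-\alpha|\le\frac PN,\quad\frac{\|a^\perp\|^2}{\|a\|^2}\le\frac PN,
\end{equation}
after enlarging $P=K^{O(1)}$. We now fix $N_0\ge8KP^2$.

\emph{Splitting off the direction $c$.} Define $f_j\in L^2(\RR)$ by
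\begin{equation}\label{fj}
f_j(y)=\sum_{k\ge0}\binom{k+j}{j}^{1/2}u_{k+j}(b)\,\alpha^k\,h_k(y)\sqrt{\phi(y)}.
\end{equation}
The functions $h_k\sqrt\phi$ are orthonormal. Expanding $\langle a,a'\rangle^k=(\alpha\overline{\alpha'}+\langle a^\perp,a'^\perp\rangle)^k$ by the binomial theorem shows that the vectors (\ref{damped}) have the same inner products as the vectors
\begin{equation}\label{split}
\bigoplus_{j\ge0}f_j\otimes a_i^{\otimes2}\otimes(a^\perp)^{\otimes j}.
\end{equation}
The part of (\ref{split}) with $j>j_0$ has squared norm at most
$$\sum_{k\ge0}e^{-2k/N}\,\mathbb P[\mathrm{Bin}(k,P/N)>j_0].$$
Splitting this sum at $k=KN$ shows that it is $O(N2^{-2K})$ for a suitable $j_0=O(KP)$. In view of the coefficient sum $O(1/N)$, we may discard that part.

\emph{Making the first factor sparse.} Mehler's formula, valid for complex $|\alpha|<1$, states that
$$\sum_{k\ge0}\alpha^ku_k(b)h_k(y)=\frac{\phi(s)}{\sqrt{1-\alpha^2}},\qquad s=\frac{b-\alpha y}{\sqrt{1-\alpha^2}}.$$
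Differentiating $j$ times in $b$ and using $u_k'=-\sqrt{k+1}\,u_{k+1}$ gives the closed form
\begin{equation}\label{closed}
f_j(y)=\sqrt{\phi(y)}\,(1-\alpha^2)^{-(j+1)/2}\,h_j(s)\,\phi(s).
\end{equation}
Put $y=b+t/\sqrt N$ and $\zeta=N(1-\alpha^2)$. By (\ref{damped}), $\mathrm{Re}\,\zeta\ge1$ and $|\zeta|\le2P$. Since $b^2\le4K$ and $N\ge8KP^2$, we have
$$s=\frac{\sqrt N(1-\alpha)b-\alpha t}{\sqrt\zeta},\qquad|\sqrt N(1-\alpha)b|\le1,\qquad\mathrm{Re}\,\frac{\alpha^2}\zeta=\mathrm{Re}\,\frac1\zeta-\frac1N\ge\frac1{8P^2}.$$
On the strip $|\mathrm{Im}\,t|\le1$ it follows that $|s|\le1+|t|$ and $\mathrm{Re}\,s^2\ge(\mathrm{Re}\,t)^2/(8P^2)-O(1+|t|)$. Also $|h_j(s)|\le(|s|+j)^j$. Hence there is $P_1=K^{O(1)}$ such that, on this strip and for all $j\le j_0$,
\begin{equation}\label{decay}
\|a^\perp\|^j\,|f_j(y)|\le\sqrt N\exp\left(P_1-(\mathrm{Re}\,t)^2/P_1\right).
\end{equation}

Suppose that a function is analytic and decays uniformly on a strip of half-width $w$, and that its $L^1$ norm on each horizontal line is at most $M$. The trapezoidal rule with step $\ell$ then integrates it over $\RR$ with error at most $2M/(e^{2\pi w/\ell}-1)$~\cite[Theorem 5.1]{TW}. Apply this to the products $f_j(y)\overline{\tilde f_j(\bar y)}$, where $f_j$ and $\tilde f_j$ come from any two of the vectors (\ref{split}). Take $w=N^{-1/2}$ and $\ell=w/P_2$, with $P_2=K^{O(1)}$ sufficiently large. By (\ref{decay}) and $N\le2^K$, all inner products of the truncated vectors (\ref{split}) change negligibly when $f_j$ is replaced by the sequence
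$$\big(\sqrt\ell\,f_j(y)\,\mathbf 1[\,|y-b|\le P_2w\,]\big)_{y\in\ell\mathbb Z}.$$
This sequence has $O(P_2^2)$ nonzero entries, which are computed from (\ref{closed}). Each $j\le j_0$ now gives a tensor of the required form.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{representation}:} Apply Lemmas~\ref{groups} and~\ref{onegroup} for every $N$, and merge the results with the pieces of low degree. This gives at most $pK^{O(1)}$ terms of order $K^{O(1)}$, and we add zero terms if there are fewer than $p$. All quantities involved are at most $2^{K^{O(1)}}$, and the distance thresholds in the proof of Lemma~\ref{cut} have slack, so it suffices to compute with $K^{O(1)}$ bits. The total error and the failure probability are negligible. For large $C_0$ they are below $2^{-L}$ and $0.01$ respectively.\hfill$\Box$

\section{Proof of Theorem~\ref{norm}}\label{appB}

We describe the algorithm in exact arithmetic and discuss rounding at the end. Relabel the occupied coordinates of the first factor, so that there are at most $nL^{O(1)}$ of them.

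\subsection{Sketching}

Let $s\ge2$. On a tensor product of two coordinate spaces, define a real linear map $S$ into $\CC^s$ by
$$S(e_a\otimes e_b)=\sigma_a\tau_b\,e_{g(a)+h(b)\bmod s},$$
where the $\sigma_a,\tau_b$ are independent random signs and $g,h$ are independent random maps into $\mathbb Z/s\mathbb Z$. This is TensorSketch~\cite{PP}. The vector $S(x\otimes y)$ is a cyclic convolution, so it can be computed in $O(s\log s)$ operations plus the number of nonzero entries of $x$ and $y$. Part (i) of the next lemma is standard~\cite{ANW}. Part (ii) is the sharper bound needed for cases (b) and (c).

\begin{lemma}\label{sketch}
For a matrix $H$ on the product space, let $X=\tr(SHS^T)-\tr H$. Then $\EE X=0$, and $\EE|X|^2\le8\|H\|_F^2/s$ in each of the following cases.
\begin{enumerate}[(i)]
\item The values of $g$ and $h$ are independent and uniform, and $H=xy^*$ has rank one.
\item The matrix $H$ is arbitrary, and either $g,h$ are uniformly random injections, or the second space is one-dimensional and the values of $g$ are independent and uniform.
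\end{enumerate}
\end{lemma}

\begin{proof}
We have
$$X=\sum_{(a,b)\ne(a',b')}\sigma_a\sigma_{a'}\tau_b\tau_{b'}\,\mathbf 1[g(a)+h(b)=g(a')+h(b')]\,H_{ab,a'b'}.$$
Distinct monomials in the signs are orthogonal, and none of those appearing is constant. Among the terms with $a\ne a'$ and $b\ne b'$, each monomial occurs four times. These terms contribute at most $4\|H\|_F^2/s$ to $\EE|X|^2$ for independent values, and at most $4\|H\|_F^2/(s-1)$ for injections. For injections all other terms vanish.

For independent values, the terms with $b=b'$ contribute at most
$$\frac2s\sum_{a\ne a'}\Big|\sum_bH_{ab,a'b}\Big|^2.$$
This is at most $2\|H\|_F^2/s$ if the second space is one-dimensional, and then there are no other terms. The same bound holds for $H=xy^*$ by the Cauchy--Schwarz inequality, and in that case the terms with $a=a'$ are treated symmetrically.
\end{proof}

On a product of at most $q+1$ spaces, repeatedly merge the first two factors by independent maps of type (i) with output dimension $t\ge\max\{q,2\}$, adding trivial factors if there are fewer than two. Call the composite map $\Omega$. As in~\cite{Ahle}, for all vectors $x,y$,
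\begin{equation}\label{amm}
\EE|\langle\Omega x,\Omega y\rangle-\langle x,y\rangle|^2=O(q/t)\,\|x\|^2\|y\|^2.
\end{equation}
Indeed, the bound in (i) passes from $S$ to $S\otimes I$ by the Minkowski and Cauchy--Schwarz inequalities. Each merge therefore multiplies the expected fourth power of a norm by at most $1+8/t$. The successive inner products form a martingale, and summing the variances of its increments gives (\ref{amm}).

Taking $t$ to be a large multiple of $q\eps^{-2}$ and returning $\|\Omega T\|^2$ proves case (a).

\subsection{Compressing one factor}

Write the current tensor as $T=\sum_iy_i\otimes v_i$. Here $y_i$ is one factor or a product of two factors, and $v_i$ is the product of the others. Let $\max\{q,2\}\le t\le s$ and $\mu>0$. Draw $\Omega$ with output dimension $t$, and independently draw $S$ of type (ii) with output dimension $s$. If $y_i$ is a product of two factors we use injections, which requires $s$ to be at least the dimension of each. Define
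$$B=\sum_iy_i(\Omega v_i)^T,\qquad G=B^*B+\mu I,\qquad F=(G+\mu I)^{1/2}G^{-1}B^*,\qquad Q=I-BG^{-1}B^*,$$
and replace $T$ by
\begin{equation}\label{compress}
T'=\sum_iy_i'\otimes v_i,\qquad y_i'=(Fy_i,\,SQy_i)\in\CC^{t+s}.
\end{equation}
We call this a \emph{$(t,s)$-compression}. The new dimension is the sum of $t$ and $s$, whereas the variance is governed by their product.

\begin{lemma}\label{variance}
We have $\EE\|T'\|^2=\|T\|^2$ and
$$\Var\|T'\|^2=O\Big(\frac q{st}\|T\|^4+\mu^2\Big).$$
\end{lemma}

\begin{proof}
Let $M=\sum_iy_iv_i^T$ and $H=MM^*$, so that $\tr H=\|T\|^2$ and
$$\|T'\|^2=\tr(F^*FH)+\tr(SQHQS^T).$$
Expanding $Q^2$ gives $F^*F+Q^2=I$. By Lemma~\ref{sketch}(ii), conditionally on $\Omega$, the variable $\|T'\|^2$ therefore has mean $\tr H$ and variance at most $8\|QHQ\|_F^2/s$.

Now $Q=\mu(BB^*+\mu I)^{-1}$. Thus $\|Q\|\le1$, and $QBB^*Q$ has at most $t$ nonzero eigenvalues, each at most $\mu$. It follows that
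$$\|QHQ\|_F\le\|H-BB^*\|_F+\mu\sqrt t.$$
Since $B=M\Omega^T$, applying (\ref{amm}) to each pair of rows of $M$ gives $\EE\|H-BB^*\|_F^2=O(q/t)\|T\|^4$. The result follows because $t\le s$.
\end{proof}

\subsection{The algorithm for cases (b) and (c)}

Let $r=\lceil Cq/\eps\rceil$ and $\mu=2^{-L}/(Cq)$, where $C$ is a large constant, and let $m'=\min\{m,2r\}$. Every compression below uses fresh randomness.

\begin{enumerate}
\item Apply an $(r,r)$-compression to the sparse factor. If $m>2r$, do the same to each of the other $q$ factors in turn. The first factor now has dimension $2r$, and the others have dimension $m'$.
\item Let $t=\max\{q,2,\lceil r/\sqrt{m'}\rceil\}$. Repeat the following $q$ times: apply a $(t,s)$-compression to the product of the first two factors, where $s$ is the larger of $\lceil2r\sqrt{m'}\rceil$ and the current dimension of the first factor.
\item One factor remains. Add its $n$ vectors and return the squared norm of the sum.
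\end{enumerate}

\emph{Accuracy.} There are at most $2q+1$ compressions, and each has $st\ge r^2$. By Lemma~\ref{variance}, the successive squared norms form a martingale whose second moments are $O(\|T\|^4+q\mu^2)$. The output thus has mean $\|T\|^2$ and variance $O(q^2r^{-2}\|T\|^4+q\mu^2)$. For large $C$, Chebyshev's inequality gives (\ref{estimate}) with half the permitted error and with probability at least $0.95$.

\emph{Cost.} In Step 2 the dimension $s$ increases by $t$ each time. So $s+t$ and $m't$ remain at most some
$$D=O(qr\sqrt{m'}).$$
All the sketches $\Omega v_i$ and $Sy_i$ cost $n(m+D)L^{O(1)}$ in total. Call a matrix product \emph{long} if one of its three dimensions is $n$ and the other two are at most $D$.

In Step 2 write $y_i=z_i\otimes x_i$, with $x_i\in\CC^{m'}$. The entries of $B$ are those of $\sum_iz_i(x_i\otimes\Omega v_i)^T$, which is one long product. To obtain all the vectors $B^*y_i$, apply the conjugate transpose of that matrix to all the $z_i$, which is another long product. Then contract each result with $x_i$, using $O(m't)$ operations. Next, the identities
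$$B^*B=\sum_i(B^*y_i)(\Omega v_i)^T,\qquad SB=\sum_i(Sy_i)(\Omega v_i)^T,\qquad SQy_i=Sy_i-(SB)G^{-1}B^*y_i$$
show that (\ref{compress}) needs only $O(1)$ further long products, together with an inverse and a square root of $t\times t$ matrices. The eigenvalues of those matrices lie between $\mu$ and $2^{L^{O(1)}}$. The Newton--Schulz iterations therefore compute the inverse and square root using $L^{O(1)}$ products of $t\times t$ matrices.

Step 1 is the same except for the computation of $B$ and $B^*y_i$. For the sparse factor these take $nrL^{O(1)}$ operations directly. For each other factor they take $O(m/r)$ products with dimensions $n,r,r$ in some order.

For case (b), we use the following theorem of Lotti and Romani~\cite{LR}: for every $\eta'>0$ there is an integer $k$ such that a matrix product with dimensions $D^k,D,D$, in any order, takes $O(D^{k+1+\eta'})$ operations. Take $\eta'=\eta/2$ and $\kappa=2k$. We have $D\le\eps^{-3/2}L^{O(1)}$ and $n\ge\eps^{-\kappa}$. After padding with zero terms, which increases $n$ by at most a factor $L^{O(1)}$, we may assume $n\ge D^k$. Splitting each product into blocks gives a total cost of
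$$n\left(mr^{\eta'}+D^{1+\eta'}\right)L^{O(1)}.$$
This proves (b), since $D\le\min\{\sqrt m\,\eps^{-1},\eps^{-3/2}\}L^{O(1)}$.

For case (c) we may assume $m\le\eps^{-2}$, since otherwise (a) suffices. Enlarge $D$ to $\Theta(qr\sqrt m)$, so that $D\ge m$ and $D\ge r$. If $n\ge D$, splitting into square blocks gives cost
$$n\left(mr^{\omega-2+\eta}+D^{\omega-1+\eta}\right)L^{O(1)}\le nD^{\omega-1+\eta}L^{O(1)}.$$
If $n<D$, the same bound covers computing all $q+1$ Gram matrices of the factors, and $\|T\|^2$ is the sum of the entries of their entrywise product.

\emph{Rounding.} Since $\|F\|,\|Q\|\le1$ and $G\succeq\mu I$, all quantities are at most $2^{L^{O(1)}}$. Each of the $L^{O(1)}$ matrix operations amplifies errors by at most $2^{L^{O(1)}}$. It is therefore enough to round to $L^{O(1)}$ bits after each one, performing matrix products exactly on the rounded entries.\hfill$\Box$

\section{Proofs of the lower bounds}\label{appC}

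\subsection{Proof of Theorem~\ref{sampling}}

We use only the first input. Divide $[0,1]$ into $n$ equal intervals, where $n$ is a power of two. The symmetric tent function of height $1$ on any of these intervals is a combination of three ReLUs.

For the first claim take $n=2^{\lfloor L/3\rfloor}$. A single tent has variance $\Omega(1/n)$, so an $\eps$-estimate distinguishes it from the zero network. If its interval is chosen uniformly at random, this takes $\Omega(n)$ evaluations.

For the second claim take $p/6<n\le p/3$, and include each tent independently with probability $\theta$. Put $I=\Phi(1)-\Phi(0)\approx0.341$. With probability at least $0.99$,
$$\Var Y=\theta I/3-\theta^2I^2/4+O(n^{-1/2}).$$
For $\theta\in[1/2,1]$, the main term exceeds $0.04$ and its derivative in $\theta$ exceeds $0.05$. Since $n^{-1/2}=O(\eps)$ and $2^{-L}\le\eps$, an $\eps$-estimate distinguishes $\theta=1/2$ from $\theta=1/2+C\eps$ with probability at least $0.8$, for a large constant $C$. Each evaluation reveals at most one new coin, and the relative entropy between the two coin distributions is $O(\eps^2)$. By the chain rule and Pinsker's inequality, $\Omega(\eps^{-2})$ evaluations are needed.\hfill$\Box$

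\subsection{Proof of Theorem~\ref{seth}}

Under SETH, for every $\delta>0$ there is $c\ge1$ such that the following problem cannot be solved in time $O(n^{2-\delta/2})$~\cite{Williams,IPZ}: given $\mathcal X,\mathcal Y\subset\{0,1\}^d$ of size $n$, with $d=\lceil c\log_2n\rceil$, decide whether $x^Ty=0$ for some $x\in\mathcal X$ and $y\in\mathcal Y$.

By (\ref{hermite}), two bias-free units whose unit weight vectors have inner product $\rho$ have covariance $\sum_{k\ge1}c_k\rho^k$. Here $c_k\ge0$ and $\sum_kc_k\le1$, and
$$c_{2j+2}=\nu_{2j}^2\,u_{2j}(0)^2=\frac{\nu_{2j}^2}{2\pi}\binom{2j}{j}4^{-j}=\Omega\big((j+1)^{-3}\big).$$
For $t\in[0,1]$, let $Y_1$ and $Y_2$ be the sums of the bias-free units with the respective weight vectors
$$\Big(\frac{tx}{\sqrt d},\ \sqrt{1-t^2\|x\|^2/d},\ 0\Big),\ x\in\mathcal X,\qquad\Big(\frac y{\sqrt d},\ 0,\ \sqrt{1-\|y\|^2/d}\Big),\ y\in\mathcal Y.$$
Writing $M_k=\sum_{x,y}(x^Ty/d)^k\le n^2$, we have
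$$f(t):=\tfrac14\left[\Var(Y_1+Y_2)-\Var(Y_1-Y_2)\right]=\Cov(Y_1,Y_2)=\sum_{k\ge1}c_kM_kt^k.$$

Let $h=1/32$ and $D=C_2d$, where $C_2$ is a large integer. Both networks $Y_1\pm Y_2$ have $p=2n$ units and variance at most $4n^2$. Round their weights to $O(D)$ bits. For a suitable constant $C$, two $p^{-C}$-estimates then give $f(t)$ to within $n^2h^D$. Do this at the $D+1$ equally spaced points of $[0,h]$, taking medians of repeated runs so that all the estimates are correct with high probability.

On $[0,h]$, the function $f$ is within $n^2h^D$ of its Taylor polynomial of degree $D$. The Lagrange basis polynomials for the nodes $0,1/D,\ldots,1$ have coefficients of total absolute sum at most $(4e)^D$. Interpolation therefore recovers $c_kM_k$, for every $k\le2d$, to within $2n^2(4eh)^Dh^{-2d}$. Since $4eh<1/2$, a large $C_2$ gives $M_2,M_4,\ldots,M_{2d}$ to within $(2e^2)^{-d}/3$. We also know that $M_0=n^2$.

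Finally, the number of orthogonal pairs is $\sum_{x,y}R(x^Ty/d)$, where
$$R(z)=\prod_{j=1}^d\left(1-d^2z^2/j^2\right).$$
This even polynomial has coefficients of absolute sum at most $2^d(d^d/d!)^2\le(2e^2)^d$. We thus obtain the number of orthogonal pairs to within $1/3$, using $(\log n)^{O(1)}$ variance estimates. An algorithm with running time $O(p^{2-\delta})$ would therefore contradict SETH.\hfill$\Box$

\end{document}
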